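\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{{\rm d}}
\newcommand{\xx}{\bm{x}}
\newcommand{\ww}{\bm{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{{\rm He}}
\newcommand{\Lm}{\Lambda_{\max}}
\newcommand{\Tm}{T_{\max}}

\title{\textbf{Optimal learning from random initialization:\\ exact protocols for single-index teachers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Training protocols can be optimized by controlling the deterministic equations of a few order parameters. If the initialization is random and the loss is flat around it, these equations stay at rest, and most samples are spent in a search phase that they do not describe. We solve the control problem for this phase, for spherical online stochastic gradient descent with Gaussian inputs in dimension $N$ and a single-index teacher. At each step a protocol selects a bounded learning rate and one of finitely many data sources or losses, whose leading drift coefficients are assumed nonnegative. For information exponent $k\ge3$, each source matters through two numbers: its signal, and the temperature of its gradient noise along the teacher. For a layer of $K$ uncoupled neurons with centered gradients, where $K\to\infty$ at most polynomially in $N$, the best schedule achieves weak recovery at a sharp threshold of $CN^{k-1}/(\log K)^{k-2}$ samples. We give $C$ and the optimal protocol in closed form. The curriculum follows a convex hull from hot sources to informative ones, and may begin with a task whose mean gradient vanishes. For a single source of temperature at least one, the learning rate first falls and then rises, and every warm-up-and-decay schedule is strictly worse. Deterministic control overestimates $C$ by a factor that can be arbitrarily large. We also find the optimal mean escape time of one neuron under feedback, and the sharp $N\log N$ threshold for $k=2$.
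\end{abstract}

\section{Introduction}

A training protocol specifies which data a learner sees, in which order, and how strongly it reacts to them. In teacher--student models, online stochastic gradient descent (SGD) reduces in high dimension to ordinary differential equations (ODEs) for a few overlaps \cite{saadsolla,biehl}. Protocol design then becomes a problem of optimal control. This approach goes back to work on optimal learning rules and rates \cite{kinouchi,saadrattray}. Mignacco and Mori \cite{mm} developed it into a general framework that covers curricula, dropout and noise schedules, and in which the data order and the learning rate can be optimized together. It has since been applied to random features \cite{bordelon}.

The approach needs the ODEs to move. A random student has overlap of order $N^{-1/2}$ with the teacher, which vanishes in the limit. If the population loss depends on a small overlap $m$ as $m^k$ with $k\ge2$, then $m=0$ is a fixed point for every control. The integer $k$ is the \emph{information exponent} \cite{bagj}. One can avoid the fixed point by starting at a finite overlap. Doing so omits the most expensive part of training: reaching such an overlap takes about $N^{k-1}$ samples, up to logarithms, while the ODEs describe windows of order $N$.

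The search phase is understood for prescribed protocols. Ben Arous, Gheissari and Jagannath \cite{bagj} found its length up to logarithmic factors, for constant learning rates in a restricted range. Barzilai and Shamir \cite{barzilai} proved lower bounds of the same order, again up to logarithms, for unconstrained SGD. For small learning rates, sharp escape times are determined by the initial overlaps \cite{ren}. Smoothing the loss or reusing data changes the exponent \cite{damian,dandi}. None of these results identifies the best protocol or the number of samples that it needs.

Here we answer both questions for a single-index teacher and uncoupled spherical neurons, under the assumptions of Section~\ref{sec:model}. For $k\ge3$ the answer cannot be obtained by starting the ODE from a small overlap. A wide layer learns when one neuron undergoes a rare fluctuation, and the protocol should make that fluctuation as likely as possible. We solve this problem exactly (Theorems~\ref{thm:one} and~\ref{thm:wide}) and show that every asymptotically optimal schedule must pass through the stages of our solution in order (Theorem~\ref{thm:rigid}). We then quantify the advantage of feedback (Theorem~\ref{thm:feedback}) and show that these effects disappear at leading order when $k=2$ (Theorem~\ref{thm:two}).

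\section{Theoretical framework}

\subsection{The model}\label{sec:model}

The teacher is a vector $\ww_*\in\mathbb R^N$ of norm $\sqrt N$. There is a finite menu of \emph{sources} $c$. A source consists of a label distribution $P_c(\dd y|z)$ and a measurable update function $g_c(\lambda,y)$, usually $g_c=-\partial_\lambda\ell_c$ for a loss $\ell_c$. Neither depends on $N$. A sample from source $c$ is
\[
\xx\sim\mathcal N(0,\bm I_N),\qquad z=\ww_*\cdot\xx/\sqrt N,\qquad y\sim P_c(\cdot|z).
\]
Let $\E_m$ denote the expectation when $(\lambda,z)$ are standard Gaussians with correlation $m$ and $y\sim P_c(\cdot|z)$. Define the drift $A_c(m)=\E_m[g_c(\lambda,y)(z-m\lambda)]$. We assume throughout:
\begin{itemize}
\item[(A1)] $\E_0|g_c|^r<\infty$ for every $r$, and $b_c:=\E_0g_c^2>0$.
\item[(A2)] For an integer $k\ge2$, $A_c(m)=a_cm^{k-1}+O(|m|^k)$, where all $a_c\ge0$ and some $a_c>0$.
\end{itemize}
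Thus $k$ is the smallest information exponent in the menu. In Theorem~\ref{thm:wide}(b) only, we also need centered gradients:
\begin{itemize}
\item[(A3)] $\E_0[g_c(\lambda,y)\,|\,y]=0$ for every $c$.
\end{itemize}
The \emph{signal} and the \emph{temperature} of a source are
\begin{equation}
\Lambda_c=\frac{a_c^2}{b_c}\ge0,\qquad T_c=\frac{\E_0[g_c^2z^2]}{b_c}>0 .
\end{equation}
Their maxima over the menu are $\Lm$ and $\Tm$. The temperature compares the gradient noise along the teacher with the noise along a generic direction. The same anisotropy underlies spectral estimators \cite{li}.

\subsection{Learning dynamics}

The student has $K$ neurons $\ww_j$, initialized independently and uniformly on the sphere of radius $\sqrt N$. At step $\mu$ the protocol selects a source $c_\mu$ and a learning rate $\eta_\mu\in[0,\eta_{\max}]$, with $\eta_{\max}$ fixed. One fresh sample is drawn and shared by all neurons. With $\lambda_j=\ww_j\cdot\xx/\sqrt N$ and $\xx_j^\perp=\xx-\lambda_j\ww_j/\sqrt N$, the update is
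\begin{equation}\label{eq:sgd}
\ww_j\leftarrow\sqrt N\,\frac{\ww_j+\eta_\mu G_j\xx_j^\perp/\sqrt N}{\|\ww_j+\eta_\mu G_j\xx_j^\perp/\sqrt N\|},\qquad G_j=g_{c_\mu}(\lambda_j,y)+e_j .
\end{equation}
The basic case is $e_j=0$. We allow any perturbation whose $L^r$ norm, conditionally on the past, is at most $C_rN^{-k}$ for every $r$. This includes the weakly coupled networks of Section~\ref{sec:special}.

The order parameter of a neuron is $m=\ww\cdot\ww_*/N$. To leading order in $m$, its ODE in the time $\alpha=\mu/N$ is
\begin{equation}\label{eq:ode}
\frac{\dd m}{\dd\alpha}=\eta a_cm^{k-1}-\frac12\eta^2b_cm .
\end{equation}
To resolve the search phase, we choose a scale $\beta\ge1$ and set
\begin{equation}\label{eq:scales}
u=m\sqrt{N/\beta},\qquad \gamma=\frac{\beta^{k-2}}{N^{k-1}},\qquad \eps_\mu=\frac{b_{c_\mu}\eta_\mu^2}{N},\qquad \delta_\mu=\sqrt{\eps_\mu/\gamma}.
\end{equation}
Here $\delta$ is a rescaled learning rate. In the time $t=\mu\gamma$, the dynamics is formally
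\begin{equation}\label{eq:sde}
\dd u=\Big(\sqrt{\Lambda_c}\,\delta\,u^{k-1}-\tfrac12\delta^2u\Big)\dd t+\delta\sqrt{T_c/\beta}\;\dd W .
\end{equation}
Diffusive limits near fixed points were studied in \cite{bagj2,arnaboldi}. We use \eqref{eq:sde} only as a guide. Admissible values of $\delta$ grow polynomially with $N$, and the proofs treat \eqref{eq:sgd} directly.

\subsection{Optimal control}\label{sec:control}

The objective is weak recovery. Fix $m_*\in(0,m_0]$, where $m_0>0$ is a small constant depending only on the menu and on $\eta_{\max}$. The \emph{escape time} $\tau$ of a neuron is the first step at which $|m|\ge m_*$. A \emph{schedule} is a deterministic sequence $(c_\mu,\eta_\mu)$, which may depend on $N$ in any way. A \emph{feedback protocol} may choose $(c_\mu,\eta_\mu)$ using the teacher and the whole past, before the new sample is drawn.

Let $k\ge3$. Deterministic control gives a benchmark. The best initial overlap among $K$ neurons has $m^2\approx2\log K/N$. Optimizing \eqref{eq:ode} gives $\dd m^2/\dd\alpha=\Lm m^{2k-2}$, which predicts escape after
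\begin{equation}\label{eq:det}
n_{\rm det}=\frac{N^{k-1}}{(k-2)\Lm(2\log K)^{k-2}}
\end{equation}
samples. The true optimum is described by
\begin{equation}\label{eq:J}
D(s)=\max\Big\{1,\ \max_c\big(T_c+\Lambda_cs^{k-1}\big)\Big\},\qquad J=\int_0^\infty\frac{\dd s}{D(s)},\qquad t_*=\frac{J}{k-1},\qquad I=\frac{J-t_*}{2}.
\end{equation}
The constant $1$ represents the initialization, which acts as a source with $(T,\Lambda)=(1,0)$.

Let $c(s)$ maximize $T_c+\Lambda_cs^{k-1}$, with ties broken in a fixed order. Let $s_0$ be the smallest $s\ge0$ at which this maximum is at least $1$. The \emph{optimal protocol} is the following curve, parametrized by $s\in(s_0,\infty)$:
\begin{equation}\label{eq:protocol}
c=c(s),\qquad \delta=\delta_*(s):=\frac{T_{c(s)}+\Lambda_{c(s)}s^{k-1}}{\sqrt{\Lambda_{c(s)}}\,s^{k/2}},\qquad \frac{\dd s}{\dd t}=\delta_*(s)^2s .
\end{equation}
Where $\Lambda_{c(s)}=0$, the rule $\delta_*=\infty$ means $\eta=\eta_{\max}$. The curve has duration $t_*$, and $s$ is the value of $u^2$ along the fluctuation that it amplifies.

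\subsection{Special cases of interest}\label{sec:special}

\paragraph{Two-layer networks.} Consider $f(\xx)=v\sum_j\phi(\lambda_j)$ with the square loss, where $\phi$ and $\phi'$ grow at most polynomially and the labels have all moments. After absorbing $v$ into the learning rate, $G_j=y\phi'(\lambda_j)-f(\xx)\phi'(\lambda_j)$. If $0<vK\le N^{-k}$, this is \eqref{eq:sgd} with $g=y\phi'(\lambda)$. The correlation loss gives the same $g$ with no perturbation. Assumption (A3) holds when $\E\phi'(\lambda)=0$.

\paragraph{Hermite tasks.} Take $g=y\phi'(\lambda)$ and $y=\He_j(z)$. The identity $z\He_j=\He_{j+1}+j\He_{j-1}$ gives $T=2j+1$. Tasks of higher degree are therefore hotter.

\paragraph{Label noise.} For $g=y\phi'(\lambda)$, adding independent centered noise to $y$ moves $(T,\Lambda)$ along the segment toward $(1,0)$. Adding a noisier copy of a source to the menu leaves $J$ unchanged.

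\section{Results}

All limits are taken as $N\to\infty$ with a fixed menu satisfying (A1) and (A2). The proofs are in the Supplementary Material.

\subsection{Optimal sample complexity}

We first determine the best chance that a schedule can give to one neuron.

\begin{theorem}\label{thm:one}
Let $k\ge3$. Given $n=n_N$, set $\beta=(t_*N^{k-1}/n)^{1/(k-2)}$, and suppose that $\beta\to\infty$ and $\beta=O(\log N)$. Then
\[
\sup_{\rm schedules}\PP(\tau\le n)=\exp\big\{-(I+o(1))\beta\big\}.
\]
Truncated versions of \eqref{eq:protocol}, defined in Section~\ref{app:construct}, attain exponents arbitrarily close to $I$.
\end{theorem}

By monotonicity in $n$, a neuron fails with high probability whenever $n=o(N^{k-1})$. This holds for every schedule with bounded learning rates, and no logarithmic factor is lost. In a wide layer the rare event becomes typical.

\begin{theorem}\label{thm:wide}
Let $k\ge3$, $K\to\infty$ and $\log K=O(\log N)$. Define
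\begin{equation}\label{eq:nstar}
n_*=\Big(\frac{J}{k-1}\Big)^{k-1}\Big(\frac{k-2}{2\log K}\Big)^{k-2}N^{k-1}.
\end{equation}
Fix $\kappa\in(0,1)$.
\begin{itemize}
\item[(a)] Uniformly over schedules, $\PP(\min_j\tau_j\le(1-\kappa)n_*)\to0$.
\item[(b)] Under (A3), a truncated version of \eqref{eq:protocol} satisfies $\PP(\min_j\tau_j\le(1+\kappa)n_*)\to1$.
\end{itemize}
\end{theorem}

Setting all temperatures to zero in \eqref{eq:nstar} gives exactly $n_{\rm det}$. Since temperatures are positive, $n_*<n_{\rm det}$ for every menu. For one source with $T\ge1$,
\[
J=\frac1T\Big(\frac T\Lambda\Big)^{1/(k-1)}\frac{\pi/(k-1)}{\sin(\pi/(k-1))}.
\]
For $k=3$ this gives $n_*=\pi^2N^2/(32T\Lambda\log K)$ and $n_{\rm det}/n_*=16T/\pi^2$. For the task $y=\He_3(z)$ with $\phi=\He_3$, the ratio is about $11.3$.

\subsection{Curricula and learning rates}

Curricula are usually ordered by difficulty \cite{saglietti,mm}. The protocol \eqref{eq:protocol} uses a different order. Place the sources and the point $(1,0)$ in the $(T,\Lambda)$ plane. As $s$ grows, $c(s)$ moves along the upper right boundary of their convex hull, with decreasing temperature and increasing signal. Sources below this boundary are never used.

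For one source, $\delta_*(s)$ is proportional to $Ts^{-k/2}+\Lambda s^{(k-2)/2}$. On $(s_0,\infty)$ it first decreases and then increases exactly when $T>(k-2)/(2k-2)$. For $T\ge1$, its behavior near the two ends of training is
\[
\eta_\mu^2\approx\frac{N}{b\,k\,\mu}\quad\text{(early)},\qquad\qquad \eta_\mu^2\approx\frac{N}{b\,(k-2)(n-\mu)}\quad\text{(late)}.
\]

This ordering of stages is necessary. Say that step $\mu$ is \emph{$h$-close to $s$} if $c_\mu=c(s)$ and, when $\Lambda_{c(s)}>0$, also $|\delta_\mu-\delta_*(s)|\le h$.

\begin{theorem}\label{thm:rigid}
In the setting of Theorem~\ref{thm:one}, fix $h>0$ and points $0<s_1<\dots<s_\ell$ at which $D>1$ and the maximizing source is unique. There is $\kappa>0$ with the following property for all large $N$. If a schedule of length $n$ contains no steps $\mu_1\le\dots\le\mu_\ell$ with $\mu_i$ $h$-close to $s_i$, then $\PP(\tau\le n)\le e^{-(I+\kappa)\beta}$.
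\end{theorem}

\begin{corollary}\label{cor:shape}
In the setting of Theorem~\ref{thm:wide}, take one source with $T>(k-2)/(2k-2)$. There is $\kappa>0$ such that $\PP(\min_j\tau_j\le(1+\kappa)n_*)\to0$, uniformly over learning rates that are first nondecreasing and then nonincreasing.
\end{corollary}

The corollary covers constant rates, decaying rates and warm-up followed by decay.

A source can help even if it carries no signal. Take $\phi=\He_3$ and the task $y=\He_3(z)$, which has $(T,\Lambda)=(7,3)$. Add the auxiliary task $y=\He_j(z)$ with $j>3$. Its drift $A(m)$ vanishes identically, so in the ODE it can only reduce the overlap. Its temperature is $T'=2j+1$, and
\[
\sqrt3\,J=\frac{\sqrt{T'-7}}{T'}+\frac1{\sqrt7}\arcsin\sqrt{7/T'} .
\]
The optimal curriculum begins with the auxiliary task, at the largest learning rate. For $j=10$ this lowers $n_*$ by a further factor of about $2.1$. The factor is unbounded as $j$ grows.

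\subsection{Feedback}

A large learning rate repeatedly resamples the overlap. A schedule cannot tell when a good value has appeared, but a controller that observes $m$ can.

\begin{theorem}\label{thm:feedback}
For one neuron and $k\ge3$,
\[
\inf_{\rm feedback}\E\tau=(1+o(1))\,\frac{N^{k-1}}{(k-2)\Lm\,\big[2(k-2)\Tm\log N\big]^{k-2}} .
\]
\end{theorem}

Comparison with Theorem~\ref{thm:one} shows that feedback beats every schedule by a factor of order at least $(\log N)^{k-2}$. The lower bound applies to every adaptive rule that picks the source and a bounded scalar learning rate before seeing the sample. No such rule changes the exponent $k-1$, even if it knows the teacher.

\subsection{Information exponent two}

For $k=2$, escape on the scale $N\log N$ has been studied for constant learning rates \cite{tan,arnaboldi,bocchi}. In our setting a constant protocol is optimal at leading order.

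\begin{theorem}\label{thm:two}
Let $k=2$, $1\le K\le N^{O(1)}$ and $\kappa\in(0,1)$. Uniformly over feedback protocols,
\[
\PP\big(\min_j\tau_j\le(1-\kappa)N\log N/\Lm\big)\to0 .
\]
If a source has $\Lambda_c=\Lm$ and $a_c/b_c\le\eta_{\max}$, then using it with $\eta=a_c/b_c$ makes any given neuron escape within $(1+\kappa)N\log N/\Lm$ steps with probability tending to one.
\end{theorem}

\section{Discussion}

The function $D$ has a simple interpretation. A neuron can increase its overlap by a fluctuation, which costs probability, or by following the mean gradient, which costs samples. Once samples are assigned a price, the gradient acts as extra noise of strength $\Lambda s^{k-1}$. The optimal curriculum maximizes the total strength $T+\Lambda s^{k-1}$ at every overlap, and the learning rate divides the work between the two contributions. Fluctuations dominate at first and the gradient dominates later.

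The underlying ideas come from large deviation theory \cite{fw}. The cooperation of a control field with a rare fluctuation was studied in physics in \cite{smelyanskiy,vugmeister}, and subsolutions of Hamilton--Jacobi equations are a standard tool for rare events \cite{dupuis}. Two further points are needed for SGD. A schedule may resample the overlap polynomially many times, so the upper bound must hold over polynomially many relaxation times. Also, all neurons see the same data, so their rare events are not independent.

\section{Limitations and perspectives}

We treat weak recovery of one teacher direction, with Gaussian inputs and uncoupled or very weakly coupled neurons. Readouts of order one and multi-index teachers are not covered. Without (A3) the neurons share part of their noise, and only the lower bound of Theorem~\ref{thm:wide} is proved. The large parameter for $k\ge3$ is $\log K$, so corrections may be substantial at practical widths, and we do not determine the sharp constant for schedules at fixed $K$. The optimal feedback protocol observes the overlap with the teacher. It remains open how much of its advantage is available to a practical adaptive optimizer.

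\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

We use the variables \eqref{eq:scales}, with $1\le\beta=O(\log N)$, and write $u_*=m_*\sqrt{N/\beta}$. Note that $\eps_\mu\le C/N$. Constants may depend on the menu, on $\eta_{\max}$ and on parameters held fixed as $N\to\infty$. All error terms are uniform over protocols. In one-step estimates, expectations and $L^r$ norms are conditional on the past, and we omit the indices $\mu$ and $c_\mu$.

\section{One-step estimates}

\begin{lemma}\label{lem:step}
Let $\Delta=u_{\mu+1}-u_\mu$. For $|m|\le1/2$ and every $r\ge1$,
\begin{align}
\E\Delta&=\sqrt{\eps\gamma}\,u^{k-1}\big(\sqrt\Lambda+O(|m|)\big)-\frac{\eps u}{2}\big(1+O(|m|+N^{-1})\big)+O\Big(\frac{\eps+\sqrt{\eps\gamma}}{\sqrt{N\beta}}\Big),\label{eq:mean}\\
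\beta\,\E\Delta^2&=\eps\big(T+O(|m|+N^{-1/2})\big),\qquad\qquad \|\Delta\|_r\le C_r\sqrt{\eps/\beta}.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
By Mehler's expansion, the density of $(\lambda,z)$ relative to independent Gaussians is an analytic function of $m\in(-1,1)$ with values in $L^2$. Hence $\E_mF$ is smooth in $m$ whenever $\E_0F^2<\infty$. In particular, all moments of $g$ are bounded for $|m|\le1/2$.

Set $\zeta=z-m\lambda$, $U=\eta G\zeta/\sqrt N$ and $V=\eta^2G^2\|\xx^\perp\|^2/N^2$. By H\"older's inequality, $\|U\|_r\le C_r\sqrt\eps$ and $\|V\|_r\le C_r\eps$. The update \eqref{eq:sgd} gives
\begin{equation}\label{eq:expand}
\sqrt\beta\,\Delta=\frac{\sqrt Nm+U}{\sqrt{1+V}}-\sqrt Nm=U-\tfrac12\sqrt Nm\,V+O\big(|U|V+\sqrt N|m|V^2\big).
\end{equation}
We have $\E U=\sqrt{\eps/b}\,A(m)+O(\sqrt\eps N^{-k})$ and $m^{k-1}=\sqrt{\beta\gamma}\,u^{k-1}$. Given $(\lambda,z,y)$, the variable $\|\xx^\perp\|^2$ has the law of $\zeta^2/(1-m^2)+\chi^2_{N-2}$. Thus $\E V=\eps(1+O(|m|+N^{-1}))$, which proves \eqref{eq:mean}. Finally, $\E U^2=\eps(T+O(|m|+N^{-1}))$ and $\|\sqrt\beta\Delta-U\|_r\le C_r\sqrt\eps(|m|+N^{-1})$. These give \eqref{eq:var}.
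\end{proof}

Markov's inequality with large $r$ shows that, for every fixed $d$,
\begin{equation}\label{eq:jump}
\PP(|\Delta|>N^{-1/3})\le C_d\,\eps N^{-d}.
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $f\in C^3(\mathbb R)$, with $f,f',f''$ bounded by $N^C$ on $[-\sqrt N,\sqrt N]$. Suppose that $|m|\le1/2$ and $\sup_{|v-u|\le1/\beta}|f'''(v)|\le C\beta^3\omega$, for some $\omega\ge N^{-C}$. Then
\[
\E f(u+\Delta)-f(u)=f'(u)\E\Delta+\tfrac12f''(u)\E\Delta^2+O(\eps N^{-1/3}\omega).
\]
\end{lemma}

\begin{proof}
On $\{|\Delta|\le N^{-1/3}\}$, the Taylor remainder has mean at most $C\beta^3\omega(\eps/\beta)^{3/2}$. On the complement it is polynomially bounded, and \eqref{eq:jump} applies.
\end{proof}

\section{Bounds for all schedules}

In this section $k\ge3$ and $\beta\to\infty$. For $u,p,\delta\ge0$, define
\begin{align}
H_c(u,p,\delta)&=p\Big(\sqrt{\Lambda_c}\,\delta u^{k-1}-\tfrac12\delta^2u\Big)+\tfrac12T_c\delta^2p^2-\tfrac12\nonumber\\
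&=-\tfrac12\Big(1-\sqrt{\Lambda_c}\,\delta pu^{k-1}\Big)^2-\tfrac12\delta^2p\Big(u-p\,(T_c+\Lambda_cu^{2k-2})\Big).\label{eq:H}
\end{align}
A \emph{potential} is a smooth even function $\Psi$ with $\Psi(0)=0$, whose derivative on $(0,\infty)$ is nonnegative and compactly supported in $(0,\infty)$.

\begin{proposition}\label{prop:bound}
Fix $t>0$ and potentials $u^2/2\ge\Psi_1\ge\dots\ge\Psi_\ell$. Consider a schedule of length $n\le t/\gamma$. Suppose that, for a deterministic nondecreasing index $i(\mu)$, we have $H_{c_\mu}(u,\Psi'_{i(\mu)}(u),\delta_\mu)\le0$ for all $u\ge0$ and $\mu<n$. Then
\[
\PP(\tau\le n)\le\exp\big\{-\beta\big(\Psi_\ell(\infty)-t/2-o(1)\big)\big\}.
\]
\end{proposition}

\begin{proof}
\emph{A Lyapunov function.} Choose $0<r_0<1\le R$ so that every $\Psi_i'$ vanishes outside $r_0\le|u|\le R$. Fix $\theta\in(0,1)$ and an integer $q\ge k$. For $\Psi=\Psi_{i(\mu)}$ set
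\[
\chi(u)=q\log(1+u^2),\qquad \varphi=\theta\beta\Psi+\chi,\qquad \Phi_\mu=e^{\varphi}.
\]
Set also $\Phi_n=\Phi_{n-1}$. Lemma~\ref{lem:taylor} applies with $\omega=\Phi_\mu(u)$, because $\beta=O(\log N)$. For $|u|<u_*$ it gives
\[
\E\Phi_\mu(u+\Delta)/\Phi_\mu(u)=1+\varphi'\E\Delta+\tfrac12(\varphi'^2+\varphi'')\E\Delta^2+o(\eps).
\]
On the support of $\Psi'$ we have $\beta|m|\to0$. Lemma~\ref{lem:step} and the hypothesis $H\le0$, applied at $|u|$, therefore give
\[
\theta\beta\Psi'\E\Delta+\tfrac12\theta^2\beta^2\Psi'^2\E\Delta^2\le\tfrac12\beta\gamma-\tfrac12\theta(1-\theta)\beta\eps T\Psi'^2+o(\eps+\gamma).
\]
For $m_0$ small, the other terms satisfy
\begin{align*}
\theta\beta\Psi'\chi'\E\Delta^2&\le C_q\eps|\Psi'|\le\tfrac12\theta(1-\theta)\beta\eps T\Psi'^2+O(\eps/\beta),\\
\tfrac12\theta\beta\Psi''\E\Delta^2&\le C_0\,\eps\,\mathbf 1\{|u|\ge r_0\},\\
\chi'\E\Delta+\tfrac12(\chi'^2+\chi'')\E\Delta^2&\le C_q\sqrt{\eps\gamma}\,|u|^{k-2}-\frac{q\,\eps u^2}{2(1+u^2)}+o(\eps+\gamma),
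\end{align*}
where $C_0$ does not depend on $q$. Choose $q$ so that $qr_0^2/(2+2r_0^2)\ge C_0+3$. Use $C_q\sqrt{\eps\gamma}|u|^{k-2}\le\eps+C_q^2\gamma|u|^{2k-4}$, and note that $\Phi_\mu\le2^q$ on $|u|<r_0$. Since $\Phi_{\mu+1}\le\Phi_\mu$, we obtain, for large $N$ and $|u|<u_*$,
\begin{equation}\label{eq:lyap}
\E\Phi_{\mu+1}(u+\Delta)\le\Phi_\mu(u)\exp\Big\{\tfrac12\beta\gamma+C_1\gamma(1+|u|^{2k-4})-\eps\Big\}+C_1\eps .
\end{equation}

\emph{A barrier adapted to the schedule.} Divide the steps into consecutive blocks $[\mu_j,\mu_{j+1})$ in which $\sum\eps_\mu\in[1,2]$. The last block may have a smaller sum. The blocks are deterministic. Let $t_j=\gamma(\mu_{j+1}-\mu_j)$, so that $\sum_jt_j\le t$, and define
\[
B_j=\min\Big\{u_*,\ \max\big(R,(2C_1t_j)^{-1/(2k-4)}\big)\Big\}.
\]
For large $N$ we have $B_j\ge R$. Moreover,
\begin{equation}\label{eq:sumB}
\sum_jB_j^{-2q}\le n\,u_*^{-2q}+2C_1\sum_jt_j\le C,
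\end{equation}
because $q\ge k$. As long as $|u|<B_j$, the positive terms in the exponent of \eqref{eq:lyap} sum over block $j$ to at most $d_j+1/2$, where
\[
d_j=\big(\beta/2+C_1(1+R^{2k-4})\big)t_j .
\]

Let $E_j$ be the event that $|u_\mu|\ge B_j$ for some $\mu\in[\mu_j,\mu_{j+1}]$. Let $F_j$ be the event that no $E_i$ with $i<j$ occurs, and put $Y_j=\E[\Phi_{\mu_j}(u_{\mu_j});F_j]$. At initialization, the even moments of $\sqrt Nm$ are at most those of a standard Gaussian. Since $\Psi_1\le u^2/2$ and $\theta<1$, it follows that $Y_0\le C$. Iterating \eqref{eq:lyap} over a block other than the last gives
\[
Y_{j+1}\le e^{d_j}\big(e^{-1/2}Y_j+2C_1e^{1/2}\big),\qquad\text{hence}\qquad Y_j\le Ce^{d_0+\dots+d_{j-1}} .
\]
Now stop the process at its first crossing of $B_j$ in block $j$. At that time $\Phi\ge e^{\theta\beta\Psi_\ell(\infty)}B_j^{2q}$. Applying \eqref{eq:lyap} without the term $-\eps$ to the stopped process, we get
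\[
e^{\theta\beta\Psi_\ell(\infty)}B_j^{2q}\,\PP(E_j\cap F_j)\le e^{d_j+1/2}(Y_j+2C_1)\le Ce^{\beta t/2}.
\]
Escape implies some $E_j$, because $B_j\le u_*$. Sum over $j$ using \eqref{eq:sumB}, let $N\to\infty$, and then let $\theta\to1$.
\end{proof}

\paragraph{Upper bound in Theorem~\ref{thm:one}.} Put $p_*(u)=u/D(u^2)\le u$. By \eqref{eq:H}, $H_c(u,p,\delta)\le0$ for all $c$ and $\delta$ whenever $0\le p\le p_*(u)$. Also $\int_0^\infty p_*\,\dd u=J/2$. For every $\kappa>0$ there is thus a potential with $\Psi'\le p_*$ on $(0,\infty)$ and $\Psi(\infty)\ge J/2-\kappa$. Proposition~\ref{prop:bound} with $t=t_*$ gives the exponent $I-\kappa$. \qed

\paragraph{Proof of Theorem~\ref{thm:wide}(a).} The value $n=n_*$ corresponds to $I\beta=\log K$, and $\beta$ is proportional to $n^{-1/(k-2)}$. Apply the upper bound at $n=(1-\kappa)n_*$ and take a union bound over the neurons. \qed

\paragraph{Proof of Theorem~\ref{thm:rigid}.} Evaluate \eqref{eq:H} at $u=\sqrt{s_i}$ and $p=p_*(u)$, for a control $(c,\delta)$ that is not $h$-close to $s_i$. If $c\ne c(s_i)$, the second term is a strictly negative multiple of $\delta^2$, and the first tends to $-1/2$ as $\delta\to0$. If $c=c(s_i)$, then $\Lambda_c>0$ and $H=-\frac12(1-\delta/\delta_*(s_i))^2$, with $|\delta-\delta_*(s_i)|>h$. In both cases $H\le-c_0(1+\delta^2)$ for a constant $c_0>0$.

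The function $H/(1+\delta^2)$ is locally Lipschitz in $(u,p)$, uniformly in $\delta$. Also, $H$ is convex in $p$ and negative at $p=0$. Hence there are $h'>0$ and disjoint intervals $U_i$ around $\sqrt{s_i}$ such that $H\le0$ for these controls whenever $u\in U_i$ and $0\le p\le p_*(u)+h'$. As $D(s_i)>1$, we can also arrange that $p_*(u)+h'\le u$ on $U_i$.

Choose smooth functions $0\le\psi_i\le h'$ supported in $U_i$, all with the same integral $3\kappa>0$. Take $\Psi$ as above with $\Psi(\infty)\ge J/2-\kappa$, and define potentials by $\Psi_i'=\Psi'+\psi_i$ on $(0,\infty)$. The intervals are ordered, so $u^2/2\ge\Psi_1\ge\dots\ge\Psi_\ell$.

Let $\mu_0=0$, and let $\mu_i$ be the first step at or after $\mu_{i-1}$ that is $h$-close to $s_i$, or $\infty$ if there is none. By hypothesis $\mu_\ell=\infty$. Use $\Psi_i$ on $[\mu_{i-1},\mu_i)$. Proposition~\ref{prop:bound} gives the exponent $I+2\kappa-o(1)$. \qed

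\paragraph{Proof of Corollary~\ref{cor:shape}.} The minimum of $\delta_*$ is at $\Lambda s^{k-1}=kT/(k-2)$, while $\Lambda s_0^{k-1}=(1-T)_+$. The assumption on $T$ puts the minimum beyond $s_0$. Choose $s_0<s_1<s_2<s_3$ and $h$ with $\delta_*(s_2)+2h<\min\{\delta_*(s_1),\delta_*(s_3)\}$. A sequence that rises and then falls cannot pass $h$-close to these points in order. Theorem~\ref{thm:rigid} and a union bound give the claim. \qed

\section{Construction of the optimal schedule}\label{app:construct}

Again $k\ge3$ and $\beta\to\infty$.

\begin{lemma}\label{lem:tilt}
Consider a schedule of $n_1$ steps and deterministic sequences $\bar u_\mu,p_\mu$. Suppose that $n_1\gamma$, $\sum\eps_\mu$, $\max|\bar u_\mu|$ and $\max|p_\mu|$ are bounded, that $|u_0-\bar u_0|\le o(1)$, and that
\[
\sum_{\mu<n_1}\Big|\bar u_{\mu+1}-\bar u_\mu-\sqrt{\Lambda_{c_\mu}\eps_\mu\gamma}\,\bar u_\mu^{k-1}+\tfrac12\eps_\mu\bar u_\mu-\eps_\mu T_{c_\mu}p_\mu\Big|\to0 .
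\]
Put $S=\frac12\sum\eps_\mu T_{c_\mu}p_\mu^2$. There is a positive martingale $Z_\mu$ with $Z_0=1$ such that, in probability under $\QQ=Z_{n_1}\PP$,
\[
\max_{\mu\le n_1}|u_\mu-\bar u_\mu|\to0,\qquad \beta^{-1}\log Z_{n_1}-S\to0 .
\]
Consequently, $u$ stays within $o(1)$ of $\bar u$ with $\PP$-probability at least $e^{-(S+o(1))\beta}$. If all $p_\mu=0$, then $\QQ=\PP$.
\end{lemma}

\begin{proof}
Let $\xi_\mu$ be $\Delta\mathbf 1\{|\Delta|\le N^{-1/3}\}$ minus its conditional mean. Set $h_\mu=\beta p_\mu\xi_\mu$ until $|u-\bar u|$ first exceeds $1$, and $h_\mu=0$ afterwards. Then $\max|h_\mu|\to0$, and $Z_\mu=\prod_{\nu<\mu}(1+h_\nu)$ is a positive martingale.

Before stopping, Lemma~\ref{lem:step} and \eqref{eq:jump} give $\E[h\Delta]=\eps Tp+o(\eps)$. Hence
\[
\E_\QQ\Delta=\sqrt{\Lambda\eps\gamma}\,u^{k-1}-\tfrac12\eps u+\eps Tp+o(\eps+\gamma),\qquad \E_\QQ\Delta^2=O(\eps/\beta).
\]
The martingale part of the stopped process has total variance $O(1/\beta)$. On bounded sets, the drift has Lipschitz constants $O(\eps_\mu+\gamma)$, whose sum is bounded. The inequalities of Doob and Gr\"onwall give the first limit.

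Next, $\E h^2=\beta\eps Tp^2+o(\beta\eps)$ and $\E_\QQ\log(1+h)=(\frac12+o(1))\E h^2$. The conditional variances of $\log(1+h)$ sum to $O(\beta)$, which gives the second limit. The bound under $\PP$ follows from $\PP(E)=\E_\QQ[Z_{n_1}^{-1};E]$.
\end{proof}

\begin{lemma}\label{lem:finish}
Fix $R>0$ and start from $u=R+o(1)$. Use a source with $\Lambda=\Lm$ and the constant rate $\delta=\sqrt{\Lm}R^{k-2}$. With probability tending to one, escape occurs within $\lceil6/(\gamma\Lm R^{2k-4})\rceil$ steps.
\end{lemma}

\begin{proof}
Let $R'=0.9^{1/(k-2)}R$. For $R'<u<u_*$ and $m_0$ small, \eqref{eq:mean} gives $\E\Delta\ge\eps u^{k-1}/(4R^{k-2})$. Let $f$ be smooth and nonincreasing, with bounded derivatives, and equal to $u^{-(k-2)}$ for $u\ge R'/2$. By Lemma~\ref{lem:taylor}, its increments on this interval have mean at most $-\eps/(5R^{k-2})$ and variance $O(\eps/\beta)$. By Doob's inequality, with probability tending to one,
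\[
f(u_\mu)\le R^{-(k-2)}(1-\mu\eps/5)+o(1)
\]
for all $\mu\le\lceil6/\eps\rceil$, up to the exit from $(R',u_*)$. This rules out an exit through $R'$. Since $f>0$, an exit must occur by step $\lceil6/\eps\rceil$.
\end{proof}

\paragraph{The truncated protocol.} Fix $s_0<s_-<R^2$. Starting from $s=s_-$, use the source $c(s)$ and the rate $\delta_*(s)$, or $\eta_{\max}$ if $\Lambda_{c(s)}=0$. After each step replace $s$ by $se^{\eps_\mu}$. When $s$ reaches $R^2$, at a step that we call $n_1$, append the schedule of Lemma~\ref{lem:finish}. All rates are admissible for large $N$, since $\gamma N\to0$.

\paragraph{Lower bound in Theorem~\ref{thm:one}.} Take $\bar u=\sqrt s$ and $p=\sqrt s/D(s)$. Then $\sqrt{\Lambda\eps\gamma}\,\bar u^{k-1}=\eps p\Lambda s^{k-1}$, also when $\Lambda=0$. The total drift in Lemma~\ref{lem:tilt} is therefore $\eps pD-\eps\bar u/2=\eps\bar u/2$. This equals the increment of $\bar u$ up to $O(\eps^2)$.

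Steps with $\Lambda=0$ number $O(N)=o(1/\gamma)$. Integration by parts gives
\[
\int_{s_0}^\infty\frac{\Lambda_{c(s)}s^{k-1}}{D(s)^2}\dd s=\frac1{k-1}\int_0^\infty\frac{sD'(s)}{D(s)^2}\dd s=t_*,
\qquad\text{so}\qquad s_0+\int_{s_0}^\infty\frac{T_{c(s)}}{D(s)^2}\dd s=J-t_*=2I .
\]
The function $c(s)$ has finitely many pieces, so Riemann sums yield
\[
n_1\gamma\to\int_{s_-}^{R^2}\frac{\Lambda_{c(s)}s^{k-1}}{D^2}\dd s\le t_*,\qquad S\to\frac12\int_{s_-}^{R^2}\frac{T_{c(s)}}{D^2}\dd s\le I-\frac{s_0}2 .
\]
The initial density of $v=\sqrt Nm$ is proportional to $(1-v^2/N)^{(N-3)/2}$. The event $E_{\rm in}=\{|u_0-\sqrt{s_-}|\le1/\beta\}$ thus has probability $e^{-(s_-/2+o(1))\beta}$, and Lemma~\ref{lem:tilt} applies on it. From now on, include the factor $\mathbf 1_{E_{\rm in}}/\PP(E_{\rm in})$ in $Z$.

Given $\kappa>0$, choose $s_-$ close to $s_0$ and $R$ large. The schedule then has length at most $(t_*+\kappa)/\gamma$. By Lemmas~\ref{lem:tilt} and~\ref{lem:finish}, the event
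\begin{equation}\label{eq:good}
\mathcal A=\Big\{\max_{\mu\le n_1}|u_\mu-\bar u_\mu|\le1,\quad Z_{n_1}\le e^{(I+\kappa)\beta},\quad \tau\le(t_*+\kappa)/\gamma\Big\}
\end{equation}
satisfies $\E[Z_{n_1};\mathcal A]\to1$. Hence $\PP(\mathcal A)\ge(1-o(1))e^{-(I+\kappa)\beta}$. To fit the schedule into $n$ steps, apply this with $\beta$ multiplied by $(1+\kappa/t_*)^{1/(k-2)}$. Then let $\kappa\to0$. \qed

\section{Neurons that share their data}

We prove Theorem~\ref{thm:wide}(b). Use the truncated protocol with a small parameter $\kappa'$ in \eqref{eq:good}, and choose $\beta$ so that $(I+\kappa')\beta=(1-\kappa')\log K$. For $\kappa'$ small, its length is at most $(1+\kappa)n_*$. Define $Z^j$ and $\mathcal A_j$ for each neuron, and let
\[
Y=\frac1K\sum_{j=1}^KZ^j_{n_1}\mathbf 1_{\mathcal A_j}.
\]
Then $\E Y\to1$, and the diagonal terms of $\E Y^2$ sum to at most $K^{-\kappa'}$. It suffices to prove, uniformly over pairs of neurons,
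\begin{equation}\label{eq:pair}
\E[Z^1_{n_1}Z^2_{n_1};\mathcal A_1\cap\mathcal A_2]\le1+o(1).
\end{equation}
Indeed, this gives $\PP(Y>0)\ge(\E Y)^2/\E Y^2\to1$.

Let $\rho=\ww_1\cdot\ww_2/N$. Let $\sigma$ be the minimum of $n_1$ and the first step at which $|\rho|>N^{-1/4}$ or one of the two neurons has $|u-\bar u|>1$. Before $\sigma$, the overlaps $m_1,m_2$ with the teacher are $O(\sqrt{\beta/N})$.

Write $g_j=g(\lambda_j,y)$ and $\zeta_j=z-m_j\lambda_j$. The density of $(\lambda_1,\lambda_2,z)$ relative to independent Gaussians is smooth in $(\rho,m_1,m_2)$ near zero, as an element of $L^2$. So $\E[g_1g_2]$ and $\E[g_1g_2\zeta_1\zeta_2]$ are smooth there. By (A3), both vanish at zero. Before $\sigma$ we therefore have
\begin{equation}\label{eq:decor}
|\E[g_1g_2]|+|\E[g_1g_2\zeta_1\zeta_2]|\le C\big(|\rho|+\sqrt{\beta/N}\big).
\end{equation}
Together with \eqref{eq:expand} and \eqref{eq:jump}, this gives $\E[h^1h^2]\le C\beta\eps N^{-1/4}$ for the factors in Lemma~\ref{lem:tilt}. The initializations are independent and $\sum\eps_\mu$ is bounded, so
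\begin{equation}\label{eq:stopped}
\E[Z^1_\sigma Z^2_\sigma]\le\exp(C\beta N^{-1/4})=1+o(1).
\end{equation}

It remains to control $\rho$. Its value after one step is
\[
\frac{\rho+\frac\eta N\big[G_1(\lambda_2-\rho\lambda_1)+G_2(\lambda_1-\rho\lambda_2)\big]+\frac{\eta^2}{N^2}G_1G_2\,\xx_1^\perp\cdot\xx_2^\perp}{\sqrt{(1+V_1)(1+V_2)}} .
\]
Gaussian regression on $(\lambda_1,z)$ gives $\E[g_1(\lambda_2-\rho\lambda_1)]=A(m_1)(m_2-\rho m_1)/(1-m_1^2)$. Given $(\lambda_1,\lambda_2,z)$, the mean of $\xx_1^\perp\cdot\xx_2^\perp$ is $N+O(1+\lambda_1^2+\lambda_2^2+z^2)$. Using \eqref{eq:decor}, the increment $\Delta\rho$ before $\sigma$ satisfies
\[
|\E\Delta\rho|\le C\eps|\rho|+C(\eps+\gamma)\sqrt{\beta/N},\qquad \|\Delta\rho\|_r\le C_r\sqrt{\eps/N}.
\]
Initially $\|\rho\|_r\le C_rN^{-1/2}$. The inequalities of Burkholder and Gr\"onwall give $\|\rho_\sigma\|_r\le C_r\sqrt{\beta/N}$. Hence $\PP(|\rho_\sigma|>N^{-1/4})=O(N^{-d})$ for every $d$.

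On $\mathcal A_1\cap\mathcal A_2$, either $\sigma=n_1$ or $|\rho_\sigma|>N^{-1/4}$. The first case is bounded by \eqref{eq:stopped}. The second contributes $O(K^2N^{-d})=o(1)$, since $Z^j_{n_1}\le K$ on $\mathcal A_j$. This proves \eqref{eq:pair}. \qed

\section{Feedback protocols}

We prove Theorem~\ref{thm:feedback}. Set $\beta=\log N$ and $\hat s=2(k-2)\Tm$. The claim is that
\[
\gamma\inf\E\tau\to\frac{\hat s^{-(k-2)}}{(k-2)\Lm}.
\]

\paragraph{Lower bound.} Fix a small $\kappa>0$. Decreasing $m_*$ can only decrease $\tau$, so we may take it small in terms of $\kappa$. Let $\theta=(1-\kappa)/\Tm$, and define $s_1$ by $\theta(s_1-\kappa^2)/2=k-2+\kappa$. Choose a smooth, positive, nondecreasing function $\varrho$ on $[0,\infty)$ with $\varrho(s)\ge s$, and with equality for $s\ge s_1$. Define a bounded even function $f$ by $f(0)=0$ and
\[
f'(u)=\frac{u\,\Gamma(u)}{\varrho(u^2)^{k-1}},\qquad \Gamma(u)=\frac1{1+e^{-\theta\beta(u^2-s_1)/2}} .
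\]
We have $\Gamma'=\theta\beta u\Gamma(1-\Gamma)$, and $(1+u^2)(1-\Gamma)$ is uniformly bounded. So Lemma~\ref{lem:taylor} applies with $\omega=\Gamma(u)(1+|u|)^{-(2k-3)}$. Write $\Delta f$ for the increment of $f(u)$.

For $|u|\le\kappa$ we have $\Gamma\le N^{-(k-2+\kappa)}$. Thus $\E\Delta f\le C\Gamma(\eps+\gamma)=o(\gamma)$.

For $\kappa\le|u|<u_*$ we have $f''\le|f'|\,(\theta\beta|u|(1-\Gamma)+1/|u|)$. Lemma~\ref{lem:step} gives
\[
\E\Delta f\le|f'|\Big\{(\sqrt{\Lm}+\kappa)\sqrt{\eps\gamma}\,|u|^{k-1}-\frac{\eps|u|}2\big[1-(1-\kappa)(1-\Gamma)-Cm_*-o(1)\big]\Big\}.
\]
The square bracket is at least $(1-\kappa)\Gamma$. Maximize over $\eps$ and use $|f'|\le\Gamma|u|^{-(2k-3)}$. In both ranges of $u$, and for every control,
\[
\E\Delta f\le\gamma\,\frac{(\sqrt{\Lm}+\kappa)^2}{2(1-\kappa)} .
\]
By dominated convergence, $\E f(u_0)\to0$ and
\[
f(u_*)\to\int_{\sqrt{s_1}}^\infty u^{-(2k-3)}\dd u=\frac{s_1^{-(k-2)}}{2(k-2)}.
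\]
If $\E\tau<\infty$, optional stopping bounds $f(u_*)-\E f(u_0)$ by $\E\tau$ times the bound on $\E\Delta f$. Since $s_1\to\hat s$ as $\kappa\to0$, the lower bound follows.

\paragraph{Upper bound.} Let $s_1=(1-\kappa)\hat s$. A \emph{trial} uses a source with $T=\Tm$ at the rate $\eta_{\max}$, so that $\eps$ is of order $1/N$. It has two parts.

The first part lasts $\lceil4\log N/\eps\rceil$ steps. Note that $\sqrt\gamma|u|^{k-2}=|m|^{k-2}/\sqrt N$. For $m_0$ small, Lemma~\ref{lem:step} therefore shows that the mean increment of $u^2$ before escape is at most $-\eps u^2/2+C\eps/\beta$. From any starting point, with probability at least $1/2$, the neuron either escapes or ends with $|u|\le\beta^{-1/4}$.

The second part lasts $\lceil L/\eps\rceil$ steps, for a large constant $L$. Apply Lemma~\ref{lem:tilt} with
\[
\bar u_\mu=\sqrt{s_1}\,\frac{\sinh(\mu\eps/2)}{\sinh(L/2)},\qquad p_\mu=\frac{\sqrt{s_1}\,e^{\mu\eps/2}}{2\Tm\sinh(L/2)} .
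\]
The signal terms sum to $O(\sqrt{\gamma N})=o(1)$, and $S\to s_1/(2\Tm(1-e^{-L}))$. For $L$ large, each trial thus ends with escape or with $u=\sqrt{s_1}+o(1)$, with probability at least $N^{-(k-2)(1-\kappa/2)}$. The controller repeats trials until this happens. Each takes $O(N\log N)$ steps, so the expected total is $o(1/\gamma)$.

The controller then uses a source with $\Lambda=\Lm$ and the rate $\delta=\sqrt{\Lm}\,s^{(k-2)/2}$. It starts from $s=s_1$ and multiplies $s$ by $e^{\eps_\mu}$ at each step until $s\ge R^2$. Lemma~\ref{lem:tilt} applies with $\bar u=\sqrt s$ and $p=0$, and Lemma~\ref{lem:finish} completes the escape with probability $1-o(1)$. The number of steps is at most
\[
\frac1\gamma\Big(\frac{s_1^{-(k-2)}}{(k-2)\Lm}+\frac6{\Lm R^{2k-4}}+o(1)\Big).
\]
After a failure the controller starts again, which multiplies the expected time by $1+o(1)$. Let $R\to\infty$ and $\kappa\to0$. \qed

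\section{Information exponent two}

We prove Theorem~\ref{thm:two}. Take $\beta=1$, so that $u=\sqrt Nm$, $\gamma=1/N$ and $\eps\le C\gamma$.

\paragraph{Lower bound.} Fix a small $\kappa'>0$ and an integer $q\ge1$. As before, we may take $m_*$ small in terms of $\kappa'$. Let $f=(L+u^2)^q$, with $L$ large in terms of $q$ and $\kappa'$. Before escape, Lemmas~\ref{lem:step} and~\ref{lem:taylor} give
\[
\frac{\E\Delta f}{f}\le\frac{qu^2}{L+u^2}\Big[2(1+\kappa')\sqrt{\Lm\eps\gamma}-(1-\kappa')\eps\Big]+\kappa'\gamma\le q(1+C\kappa')\Lm\gamma
\]
for every control, with $C$ independent of $q$. By the maximal inequality for supermartingales,
\[
\PP(\tau\le n)\le C'N^{-q}\exp\{q(1+C\kappa')\Lm n/N\}.
\]
For $n=(1-\kappa)N\log N/\Lm$ and $\kappa'$ small, this is $O(N^{-q\kappa/2})$. Take $q$ large and sum over the neurons.

\paragraph{Upper bound.} The choice $\eta=a_c/b_c$ gives $\eps=\Lm/N$ and
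\[
\E\Delta=\tfrac12\eps u\,\big(1+O(|m|+N^{-1})\big)+O(\eps N^{-1/2}).
\]
Let $R=(\log N)^{1/4}$. Take a smooth function of size $O(R^2)$ that equals $u^2$ on $[-R-1,R+1]$. While $|u|<R$, its mean increment is at least $\eps T_c/2$. So $|u|$ reaches $R$ in expected time $O(NR^2)=o(N\log N)$.

From then on, use $f(u)=\log|u|+C_2|u|/\sqrt N$ for $|u|\ge\sqrt R/2$. Extend it to a smooth function that is nondecreasing in $|u|$, with first three derivatives $O(R^{-1/2})$. For $C_2$ large and $m_0$ small, its increments on $\sqrt R\le|u|<u_*$ have mean at least $(1-o(1))\eps/2$ and variance $O(\eps/R)$. Count steps from the time at which $|u|\ge R$, and stop on leaving this range. By the H\'ajek--R\'enyi inequality, the martingale part $M_\mu$ of $f$ satisfies $\sup_\mu|M_\mu|/(1+\mu\eps)\to0$ in probability. With probability tending to one, therefore,
\[
f(u_\mu)\ge\log R+(1-o(1))\mu\eps/2-o(1)
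\]
up to the stopping time. This excludes a return to $|u|\le\sqrt R$. Before escape $f\le\frac12\log N+C_2$, so escape occurs by $\mu=(1+o(1))N\log N/\Lm$. \qed

\end{document}
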